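\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that Heavy Ball Momentum Quickly Finds\\ a Benign Region in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{WA20} asserts that Polyak's Heavy Ball method, with step size $\eta$ and any momentum parameter $\beta\in[0,1]$, reaches a benign region of the phase retrieval objective in $O(\log d/(\eta(1+c_\eta\beta)))$ iterations. Their argument has three sub-stages and nine lemmas, and an erratum reports a bug in it. We show that the statement is false as printed, and we prove all of its conclusions after one change: the upper bound that it imposes on $\eta$ is imposed on $\sqrt\eta$. No larger power of $\eta$ works. The proof has no sub-stages. Heavy Ball is a gradient step followed by two averages, and the gradient step contracts the convex function $\|w-w_*\|^2/\langle w,w_*\rangle$, so Jensen's inequality gives the result. The same argument improves the factor $1/(1+c_\eta\beta)$ to $1-\beta$ and proves the local linear convergence.
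\end{abstract}

\section{Introduction}

Momentum is a standard ingredient of non-convex optimization, but there are few non-convex problems on which its benefit has been proved. The Heavy Ball method \citep{P64} has two equivalent versions:
\begin{align*}
&\text{(version 1)} && w_{t+1}=w_t-\eta\nabla f(w_t)+\beta(w_t-w_{t-1}), && w_{-1}=w_0,\\
&\text{(version 2)} && m_t=\beta m_{t-1}+\nabla f(w_t),\quad w_{t+1}=w_t-\eta m_t, && m_{-1}=0 .
\end{align*}
\citet{WA20} proposed phase retrieval as a test case. The task is to recover $\pm w_*\in\R^d$ by minimizing
\begin{equation}\label{obj}
f(w):=\frac1{4n}\sum_{i=1}^n\big((a_i^\top w)^2-(a_i^\top w_*)^2\big)^2,\qquad a_i\sim N(0,I_d).
\end{equation}
They model the iterates by the population dynamics with multiplicative perturbations of size $c_n\le\zeta$, and study the time $T_\zeta$ needed to reach a $\zeta$-neighborhood of $\pm w_*$. Their Theorem~1 allows any $\beta\in[0,1]$ and any start with $\|w_0\|<\frac13$ and $|\langle w_0,w_*\rangle|\gtrsim1/\sqrt{d\log d}$. It assumes
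\begin{equation}\label{printed}
\|m_t\|\le c_m\ \text{ for } t\le T_\zeta,\qquad \eta\le\frac1{36(1+\zeta)\max\{c_m,1\}},
\end{equation}
and concludes
\begin{equation}\label{claim}
T_\zeta\lesssim\frac{\log d}{\eta(1+c_\eta\beta)},\qquad c_\eta:=\frac1{1+\eta/2},
\end{equation}
followed by linear convergence for suitable $\eta$ and $\beta<1$. An erratum in their abstract says that the proof has a bug. We know of no later proof.

This statement cannot be proved word for word, because it is false. Theorem~\ref{thm:false} below gives trajectories that satisfy its hypotheses and have $T_\zeta=\infty$, both for $\beta=1$ and for $\beta<1$. It also shows that (\ref{claim}) fails when there is no perturbation at all.

Our main result, Theorem~\ref{thm:main}, proves the statement with $\sqrt\eta$ in place of $\eta$ in (\ref{printed}). Every other hypothesis and every conclusion is kept. For $\beta\le\frac13$ no change is needed, and in general the change is necessary up to an absolute constant factor.

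The proof rests on two observations. First, Heavy Ball is a gradient step followed by two convex combinations, so it inherits the convex invariant sets and convex potentials of gradient descent (Lemma~\ref{lem:avg}). Second, although phase retrieval is non-convex, it has a convex potential that contracts all the way from the initial point to the benign region (Lemma~\ref{lem:pot}). There is then no need to follow the signal and the perpendicular component separately, to locate their turning times, or to bound their overshoot. The whole proof is in Appendices~\ref{app:simple} and~\ref{app:main}. Section~\ref{sec:false} and Appendix~\ref{app:false} serve only to show that the correction cannot be avoided.

\section{More related works}

\noindent\textbf{Heavy Ball (HB):}
Writing HB as an averaging scheme is a known idea \citep{GFJ15,D20}. In that form an auxiliary point moves along a gradient evaluated at a different point. In Lemma~\ref{lem:avg} the gradient step starts where the gradient is evaluated, which is what lets potentials transfer. The splitting we use is a discrete version of the change of variables that makes an overdamped second-order equation order-preserving; see \citet{BM04}. For weak damping, \citet{L26} determine the order of the radius of attraction of HB on strongly convex functions. Our energy estimate in Appendix~\ref{app:nopert} is of the trapezoidal type used there and by \citet{MT25}. Our counterexample uses an integrable discretization of a quartic oscillator. That map and its integrals belong to the theory of the discrete Garnier system \citep{M93,S94}, and we verify directly the identities that we need.

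\medskip\noindent\textbf{Phase retrieval:}
\citet{CCFM19} prove that randomly initialized gradient descent solves (\ref{obj}). They track the signal and the perpendicular component through several stages of an approximate state evolution, and \citet{WA20} follow this plan for HB. \citet{MM23} analyze momentum methods after a spectral initialization. They note that the proof of \citet{WA20} is incorrect and list random initialization as open. Like \citet{WA20}, we take the perturbation model and local strong convexity as hypotheses, and we do not derive them from a sample size.

\section{Phase Retrieval}

\subsection{Preliminaries}

Normalize $w_*=e_1$ and write $w=(x,y)$, where $x=w^\parallel\in\R$ is the signal and $y=w^\perp\in\R^{d-1}$. The population objective is $F(w)=\frac34(\|w\|^2-1)^2+\|y\|^2$. The approximate dynamics of \citet{WA20} are
\begin{equation}\label{dyn}
\begin{aligned}
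x_{t+1}&=\big(1+3\eta(1-\|w_t\|^2)+\eta\xi_t\big)x_t+\beta(x_t-x_{t-1}),\\
y_{t+1}[j]&=\big(1+\eta(1-3\|w_t\|^2)+\eta\rho_{t,j}\big)y_t[j]+\beta(y_t[j]-y_{t-1}[j]),
\end{aligned}
\qquad |\xi_t|,|\rho_{t,j}|\le c_n .
\end{equation}
With zero perturbations this is HB on $F$. In all cases we write the update as
\[
w_{t+1}=w_t-\eta g_t+\beta(w_t-w_{t-1}),
\]
and the momentum is $m_t=(w_t-w_{t+1})/\eta$. For $\beta<1$ define
\[
\mu:=\sqrt\beta,\qquad h:=\frac{\eta}{(1-\mu)^2},\qquad z_t:=\frac{w_t-\mu w_{t-1}}{1-\mu},\qquad \hat w_t:=w_t-hg_t .
\]
Thus $z_0=w_0$, and $\hat w_t$ is a plain gradient step from $w_t$ with step size $h$. The update says that $w_{t+1}-\mu w_t=\mu(w_t-\mu w_{t-1})+(1-\mu)^2\hat w_t$, that is,
\begin{equation}\label{avg}
\boxed{\ z_{t+1}=\mu z_t+(1-\mu)\hat w_t,\qquad w_{t+1}=\mu w_t+(1-\mu)z_{t+1}.\ }
\end{equation}
Both are convex combinations. This gives the following lemma, valid for arbitrary vectors $g_t$.

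\begin{lemma}\label{lem:avg}
Let $\psi\ge0$ be a convex function on a convex set $K$, and let $0<\theta h\le1$. Put
\[
k:=\frac{\theta h}{1+\mu},\qquad M_t:=\max\Big\{\psi(w_t),\ \frac{\psi(z_t)}{1-\mu k}\Big\}.
\]
If $w_t,z_t,\hat w_t\in K$ and $\psi(\hat w_t)\le(1-\theta h)\psi(w_t)$, then $w_{t+1},z_{t+1}\in K$ and
\[
M_{t+1}\le\Big(1-\frac{\theta\eta}{1-\beta}\Big)M_t .
\]
\end{lemma}

For phase retrieval we take a half-ball and a quadratic-over-linear function:
\begin{equation}\label{pot}
K:=\{w:\ x>0,\ \|w\|\le R\},\quad R^2:=1+\frac{c_n}3,\qquad \psi(w):=\frac{\|w-w_*\|^2}{x}.
\end{equation}
The function $\psi$ is convex on $K$, being the supremum over $v\in\R^d$ of the affine functions $2\langle v,w-w_*\rangle-\|v\|^2x$. Near the saddle points it decreases because its denominator grows, and near $w_*$ it decreases because its numerator shrinks. One computation covers both regions.

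\begin{lemma}\label{lem:pot}
Let $g_t$ be given by (\ref{dyn}), with $c_n\le\frac1{10}$ and $h\le\frac4{25}$. If $w_t\in K$, then $\hat w_t\in K$. If also $\|w_t-w_*\|\ge c_n/2$, then $\psi(\hat w_t)\le(1-h/3)\psi(w_t)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:simple}.

\subsection{Main results}

We keep the setting of \citet{WA20}. The radius $\zeta>0$ is a sufficiently small constant, and for us $\zeta\le\frac1{10}$ is enough. On the closed balls $\mathbb B_\zeta(\pm w_*)$ the objective satisfies $\vartheta I_d\preceq\nabla^2f\preceq LI_d$ with $\vartheta>0$; this is used only after time $T_\zeta$. Set $\dist(w,w_*):=\min_\pm\|w\pm w_*\|$ and
\[
T_\zeta:=\min\big\{t:\ \big||x_t|-1\big|\le\zeta/2\ \text{ and }\ \|y_t\|\le\zeta/2\big\}.
\]

\begin{theorem}\label{thm:main}
Let (\ref{dyn}) hold for $t\le T_\zeta$, with $c_n\le\zeta\le\frac1{10}$, $\eta>0$ and $\beta\in[0,1]$. Let $x_0\ne0$ and $\|w_0\|<\frac13$. Assume one of the following:
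\begin{itemize}
\item[\textup{(A)}] $\eta\le\frac4{25}(1-\sqrt\beta)^2$;
\item[\textup{(B)}] $\|m_t\|\le c_m$ for $t\le T_\zeta$, and $\sqrt\eta\le\frac1{36\max\{c_m,1\}}$.
\end{itemize}
Then $\beta<1$ and
\begin{equation}\label{bound}
T_\zeta\le\Big\lceil\frac{3(1-\beta)}{\eta}\,\log\frac5{\zeta^2|x_0|}\Big\rceil .
\end{equation}
In particular, (\ref{claim}) holds when $|x_0|\gtrsim1/\sqrt{d\log d}$. If moreover $\eta\le\frac1{10}(1-\sqrt\beta)^2\min\{\zeta,1/L\}$, then Heavy Ball on $f$ satisfies
\[
\dist(w_t,w_*)\le(1-\nu)^{t-T_\zeta}\,\zeta\quad\text{for all }t\ge T_\zeta,\qquad \nu:=\frac{\vartheta\eta}{1-\beta}\in(0,1).
\]
\end{theorem}

The bound (\ref{bound}) is the time that $\psi$ needs to fall from about $1/|x_0|$ to about $\zeta^2/4$ at the rate given by the two lemmas. Appendix~\ref{app:main} contains the proof.

\medskip\noindent\textbf{Remark 1:}
Condition (B) is (\ref{printed}) with $\sqrt\eta$ in place of $\eta$; the factor $1+\zeta$ is not needed. We show that (B) implies (A). Condition (A) assumes nothing about the momentum, can be checked before the run, and holds whenever $1-\beta\ge5\sqrt\eta$.

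\medskip\noindent\textbf{Remark 2:}
If $\beta\le\frac13$, then (\ref{printed}) already implies (A), because $\frac1{36}\le\frac4{25}(1-1/\sqrt3)^2$. For each fixed $c_m$, (B) gives the original statement for all sufficiently small $\eta$.

\medskip\noindent\textbf{Remark 3:}
For $\beta=0$, the signal grows by a factor of at most $1+3.1\eta$ per step, so $T_\zeta\ge\log(0.95/|x_0|)/(3.1\eta)$. At equal step size and for fixed $\zeta$, (\ref{bound}) is therefore a speedup of order $1/(1-\beta)$ over gradient descent.

\section{Momentum close to one}\label{sec:false}

\subsection{Notations}

In this section all the $\rho_{t,j}$ equal one number $\rho_t$. Then $y_t$ stays on the line through $y_0$, so we regard $y$ as a scalar and $w$ as a point of the plane. For $u=(x,y)$ and $U=(X,Y)$ put
\[
A:=2+3\eta,\qquad B:=2+\eta,\qquad D(u):=1+\tfrac32\eta\|u\|^2,\qquad S(u):=\frac{(Ax,By)}{D(u)}=2u-\frac{\eta\nabla F(u)}{D(u)},
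\]
and define $I(u,U)$ and $J(u,U)$ by
\begin{equation}\label{IJ}
\begin{aligned}
\eta I&:=x^2+D(u)X^2-AxX+Q,\\
\eta J&:=y^2+D(u)Y^2-ByY-Q,
\end{aligned}
\qquad\quad Q:=\frac{3\eta}2\cdot\frac{(AxY-ByX)^2}{A^2-B^2}.
\end{equation}

\subsection{Missing the benign region}

\begin{theorem}\label{thm:false}
There is an absolute constant $\eps_0\in(0,80^{-2}]$ with the following property. Let $d\ge2$, $\zeta\le\frac1{10}$, $\|w_0\|<\frac13$, $x_0\ne0$ and $\|y_0\|\ge\frac14$.
\begin{itemize}
\item[\textup{(i)}] If $0<c_n\le\zeta$, $0<\eta\le\eps_0c_n$ and $0\le1-\beta\le\eps_0c_n\sqrt\eta$, then some choice of perturbations in (\ref{dyn}) gives $T_\zeta=\infty$.
\item[\textup{(ii)}] If all perturbations vanish, $0<\eta\le\eps_0$ and $\beta=1-\eta^{5/4}$, then $T_\zeta\ge\eps_0\eta^{-5/4}$.
\end{itemize}
In both cases $\|m_t\|\le2/\sqrt\eta$ for all $t$, and (\ref{printed}) holds with $c_m=2/\sqrt\eta$.
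\end{theorem}

For instance, one may take $w_0=(\frac1{10},\frac14,0,\dots,0)$. Part (i) refutes (\ref{claim}) for the model (\ref{dyn}), whatever the hidden constant depends on. We do not claim that a Gaussian sample produces these perturbations. Part (ii) concerns HB on the population objective itself. There $\eta T_\zeta\to\infty$ as $\eta\to0$ with $d$, $\zeta$ and $w_0$ fixed.

Part (i) also shows that both conditions of Theorem~\ref{thm:main} have the right order. Its examples have $\sqrt\eta=2/c_m$ with $c_m$ arbitrarily large, so the constant $\frac1{36}$ in (B) cannot be raised to $2$. For fixed $c_n>0$ and $\beta$ near $1$, the step size $\eta=(1-\beta)^2/(\eps_0c_n)^2$ fails, so (A) is sharp up to a factor depending only on $c_n$.

\begin{proof}[Proof sketch (the full proof is in Appendix~\ref{app:false})]
The recursion $u_{t+1}=S(u_t)-u_{t-1}$ is an instance of (\ref{dyn}) with $\beta=1$ and perturbations of size $O(\eta)$. It conserves $I$ and $J$ exactly. The sum $I+J$ is an energy and bounds the momentum. The value of $J$ is at most $-\frac5{96}$ at the start, but would exceed $-\frac1{20}$ near $\pm w_*$. So the orbit never comes near $\pm w_*$. For (i), the perturbations cancel a small amount of friction. For (ii), $J$ changes by only $O(\eta^{5/4})$ per step.
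\end{proof}

\section{Discussion and conclusion}

The speedup predicted by \citet{WA20} holds once the damping $1-\beta$ is at least $5\sqrt\eta$, and it follows from convexity of a single potential. Lemma~\ref{lem:avg} does not refer to phase retrieval, so it applies whenever a gradient step contracts some convex function. We have not determined what happens for $\eps_0c_n\sqrt\eta<1-\beta<5\sqrt\eta$. This is a constant-factor gap for fixed $c_n$, but it widens as $c_n\to0$. Deriving a model such as (\ref{dyn}) for HB from a near-linear number of Gaussian samples is a separate problem, which we do not address.

\appendix

\section{Simple lemmas}\label{app:simple}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Membership in $K$ follows from (\ref{avg}). Since $\theta h=(1+\mu)k$, convexity gives
\begin{align*}
\psi(z_{t+1})&\le\big[\mu(1-\mu k)+(1-\mu)(1-(1+\mu)k)\big]M_t=(1-k)M_t,\\
\psi(w_{t+1})&\le\big[\mu+(1-\mu)(1-k)\big]M_t=\big(1-(1-\mu)k\big)M_t .
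\end{align*}
Finally, $1-k\le(1-\mu k)(1-(1-\mu)k)$ and $(1-\mu)k=\theta\eta/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Drop the index $t$. Put $r:=\|w\|$, $s:=1-r^2$ and $\alpha:=3s+\xi$. Then
\[
\hat w=\big(px,\ (q_jy[j])_j\big),\qquad p=1+h\alpha,\qquad q_j=1+h(3s-2+\rho_j).
\]
We have $3s\ge-c_n$ and $6R^2h=(6+2c_n)h\le1$. Hence
\[
p\ge1-2c_nh\ge6h,\qquad 0<q_j\le p-1.8h,\qquad \frac{q_j^2}{p}\le p-3.6h+\frac{3.24h^2}{p}\le p-3h .
\]
Since $\alpha\le3(R^2-r^2)$, we get $\|\hat w\|\le pr\le r+6R^2h(R-r)\le R$. Also $px>0$, so $\hat w\in K$.

Next, $\psi(w)=x+(1+\|y\|^2)/x-2$. Using $x^2+\|y\|^2=1-s$ and then $h/p\le\frac16$,
\begin{align*}
x\big(\psi(\hat w)-\psi(w)\big)&\le(p-1)x^2+\tfrac1p-1+(p-1-3h)\|y\|^2\\
&=-h\alpha s+h^2\alpha^2/p-3h\|y\|^2\\
&\le-h\big(\alpha s-\tfrac16\alpha^2+3\|y\|^2\big)
=-h\big(\tfrac32s^2+3\|y\|^2-\tfrac16\xi^2\big).
\end{align*}
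Because $x>0$ and $2s+\|y\|^2\le2$, we have $(1-x)^2\le(1-x^2)^2=(s+\|y\|^2)^2\le s^2+2\|y\|^2$. Thus $\|w-w_*\|^2\le s^2+3\|y\|^2$. If $\|w-w_*\|\ge c_n/2$, then also $\frac16\xi^2\le\frac23\|w-w_*\|^2$. The last bracket is then at least $\frac13\|w-w_*\|^2=\frac13x\psi(w)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:BA} below we may assume (A), that is, $\beta<1$ and $h\le\frac4{25}$. By the symmetry $w\mapsto-w$ we may assume $x_0>0$. In both applications of Lemma~\ref{lem:avg} we use $\mu k\le\theta h/2$.

\medskip\noindent\textbf{Entering the benign region.}
Take $K$ and $\psi$ from (\ref{pot}), and $\theta=\frac13$. Then $z_0=w_0\in K$ and $\psi(w_0)\le(1+\|w_0\|^2)/x_0\le10/(9x_0)$, so $M_0\le1.2/x_0$. For $t<T_\zeta$ we have $\|w_t-w_*\|>\zeta/2\ge c_n/2$. By induction, Lemmas~\ref{lem:avg} and~\ref{lem:pot} give $w_t,z_t\in K$ for $t\le T_\zeta$, and
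\[
\frac{\zeta^2}{4R}<\psi(w_t)\le M_t\le\frac{1.2}{x_0}\exp\Big(-\frac{\eta t}{3(1-\beta)}\Big)\qquad\text{for }t<T_\zeta .
\]
Since $4.8R<5$, this proves (\ref{bound}). The bound (\ref{claim}) follows because $1-\beta\le1/(1+\beta)\le1/(1+c_\eta\beta)$.

\medskip\noindent\textbf{Linear convergence.}
Now $h\le\frac1{10}\min\{\zeta,1/L\}$. Write $T:=T_\zeta$, so that $\|w_T-w_*\|\le\zeta/\sqrt2$. For $t<T$, (\ref{dyn}) and $\|w_t\|\le R$ give $\|g_t\|\le4$. Hence $\|w_T-w_{T-1}\|\le4\eta/(1-\beta)$ and
\[
\|z_T-w_T\|=\frac{\mu}{1-\mu}\|w_T-w_{T-1}\|\le\frac{4\mu h}{1+\mu}\le2h\le\frac\zeta5 .
\]
Apply Lemma~\ref{lem:avg} from time $T$ on, this time with $K=\mathbb B_\zeta(w_*)$, $\psi(w)=\|w-w_*\|$, $g_t=\nabla f(w_t)$ and $\theta=\vartheta$. Its hypothesis holds because the map $w\mapsto w-h\nabla f(w)$ fixes $w_*$ and has a Jacobian of norm at most $1-\vartheta h$ on this ball. We have $w_T,z_T\in K$ and $\mu k\le\frac1{20}$, so
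\[
M_T\le\tfrac{20}{19}\big(\tfrac1{\sqrt2}+\tfrac15\big)\zeta\le\zeta .
\]
Therefore $\|w_t-w_*\|\le M_t\le(1-\nu)^{t-T}\zeta$ for all $t\ge T$. \qed

\subsection{A supporting lemma}

\begin{lemma}\label{lem:BA}
In the setting of Theorem~\ref{thm:main}, \textup{(B)} implies $1-\beta>5\sqrt\eta$, and hence \textup{(A)}.
\end{lemma}

\begin{proof}
Let $v_t:=w_t-w_{t-1}$. By (B), $\sqrt\eta\le\frac1{36}$ and $\|v_{t+1}\|\le\sqrt\eta/36$ for $t\le T_\zeta$. Changing the sign of a coordinate preserves (\ref{dyn}), so assume $w_0\ge0$; vector inequalities are coordinatewise. As long as the iterates have norm at most $0.365$, we have $t<T_\zeta$ and $1-3\|w_t\|^2-c_n\ge\frac12$. Thus, by induction,
\[
v_{t+1}\ge\beta v_t+\tfrac\eta2w_t\ge0 .
\]
So $w_t$ grows geometrically, and there is a first time $\tau$ with $\|w_\tau\|\ge\frac13$. Let $N:=\lceil1/\sqrt\eta\rceil$. The iterates $w_\tau,\dots,w_{\tau+N-1}$ have norm at most $\frac13+N\sqrt\eta/36<0.365$, so the inequality applies to them too. It yields
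\[
\frac{\sqrt\eta}{36}\ge\|v_{\tau+N}\|\ge\frac\eta2\|w_\tau\|\sum_{i=0}^{N-1}\beta^i\ge\frac\eta6\sum_{i=0}^{N-1}\beta^i .
\]
If $\beta\ge1-5\sqrt\eta$, the right side is at least $(1-e^{-5})\sqrt\eta/30>\sqrt\eta/36$, a contradiction. Condition (A) follows from $1-\sqrt\beta\ge(1-\beta)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

All constants in $O(\cdot)$ are absolute, and $\eps_0$ is chosen small enough. With $c_m=2/\sqrt\eta$, the step-size condition in (\ref{printed}) reads $\sqrt\eta\le1/(72(1+\zeta))$. It holds because $\sqrt\eta\le\frac1{80}$. So it remains to prove $\|w_{t+1}-w_t\|\le2\sqrt\eta$ and the claims about $T_\zeta$.

In terms of the velocity $(p,q):=(U-u)/\sqrt\eta$, the definitions (\ref{IJ}) become
\begin{equation}\label{IJ2}
\begin{aligned}
I&=p^2-3xX+\tfrac32\|u\|^2X^2+Q/\eta,\\
J&=q^2-yY+\tfrac32\|u\|^2Y^2-Q/\eta,
\end{aligned}
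\qquad
\frac Q\eta=\frac{3\big(2(xq-yp)+\sqrt\eta\,(3xY-yX)\big)^2}{16(1+\eta)} .
\end{equation}
At $u=U=w_0$ we have $0\le Q/\eta\le\eta x_0^2y_0^2$. Therefore
\begin{equation}\label{init}
I(w_0,w_0)<0,\qquad J(w_0,w_0)\le-y_0^2\big(1-\tfrac32\|w_0\|^2\big)\le-\tfrac5{96}<-\tfrac1{20}.
\end{equation}

\begin{lemma}\label{lem:inv}
The functions $I$ and $J$ are unchanged when $u$ and $U$ are swapped, and when $U$ is replaced by $S(u)-U$.
\end{lemma}

\begin{proof}
Let $\Delta:=\frac32\eta(x^2Y^2-y^2X^2)$. Then $Q(u,U)-Q(U,u)=\Delta$. The corresponding differences for the remaining terms of $\eta I$ and $\eta J$ in (\ref{IJ}) are $-\Delta$ and $\Delta$. This proves the first claim. The second substitution fixes $D(u)X^2-AxX$ and $D(u)Y^2-ByY$, and changes the sign of $AxY-ByX$.
\end{proof}

\begin{lemma}\label{lem:bar}
Let $\|u\|\le2$, $p^2+q^2\le2$ and $J(u,U)\le-\frac1{20}$. Then $y^2+q^2\ge\delta$ for an absolute constant $\delta>0$, and $u$ lies outside $\mathcal N:=\{0.95\le|x|\le1.05,\ |y|\le0.07\}$.
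\end{lemma}

\begin{proof}
By (\ref{IJ2}),
\[
J=q^2+\big(\tfrac32\|u\|^2-1\big)y^2-\tfrac34(xq-yp)^2+O(\sqrt\eta).
\]
This is $O(y^2+q^2+\sqrt\eta)$, which gives the first claim. If $u\in\mathcal N$, then $\frac32\|u\|^2\ge1$ and
\[
\tfrac34(xq-yp)^2\le0.9x^2q^2+4.5y^2p^2\le q^2+0.0441 .
\]
So $J\ge-0.0441-O(\sqrt\eta)>-\frac1{20}$, a contradiction.
\end{proof}

\subsection{Part (i)}

Put $\eps:=\eps_0c_n$ and $\mu:=\sqrt\beta$. Then $\eta\le\eps$ and $1-\mu\le1-\beta\le\eps\sqrt\eta$.

\medskip\noindent\textbf{A frictionless orbit.}
Let $u_{-1}=u_0=w_0$ and $u_{t+1}=S(u_t)-u_{t-1}$. In this subsection $(x_t,y_t):=u_t$ and $(p_t,q_t):=(u_{t+1}-u_t)/\sqrt\eta$. By Lemma~\ref{lem:inv}, $I(u_t,u_{t+1})$ and $J(u_t,u_{t+1})$ keep their initial values (\ref{init}). By (\ref{IJ2}), the inequality $I+J<0$ gives
\[
p_t^2+q_t^2<3\sigma-\tfrac32\sigma^2\le\tfrac32,\qquad \sigma:=\|u_t\|\|u_{t+1}\| .
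\]
Hence $\sigma<2$ and $\|u_t\|\le\sqrt2+\sqrt{3\eta/2}\le2$. Lemma~\ref{lem:bar} now shows that $u_t\notin\mathcal N$ and $y_t^2+q_t^2\ge\delta$ for all $t$. The inequality $I<0$ gives $(x_t-x_{t-1})^2<3\eta x_{t-1}x_t$, so
\begin{equation}\label{ratio}
x_{t-1}=(1+O(\sqrt\eta))\,x_t .
\end{equation}

We also need that $y_ty_{t+1}$ is bounded below on average. We have $y_{t+1}+y_{t-1}=(2+\eta b_t)y_t$, where $b_t:=(1-3\|u_t\|^2)/D(u_t)\ge-11$. Therefore
\[
y_{t+1}q_t-y_tq_{t-1}=\sqrt\eta\,(q_t^2+b_ty_t^2)\ge\sqrt\eta\,(\delta-12y_t^2)\ge\sqrt\eta\,\big(\tfrac\delta2-12y_ty_{t+1}\big).
\]
The left side telescopes. Summing over any $N$ consecutive times $t\ge0$ gives
\begin{equation}\label{virial}
\sqrt\eta\sum_ty_ty_{t+1}\ge\tfrac{\delta}{24}N\sqrt\eta-O(1).
\end{equation}

\noindent\textbf{Cancelling the friction.}
We rescale $y_t$ by a factor $\phi_t$ close to $1$. (For $\beta=1$ the factor is exactly $1$.) Put $e_{-1}:=(1-\mu)/(\sqrt\eta\,y_0^2)\le16\eps$ and $\phi_*:=1+e_{-1}$. For $t\ge-1$ define
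\[
e_{t+1}:=(\mu-\sqrt\eta\,y_ty_{t+1})e_t+(1-\mu)\phi_*,\qquad \phi_t:=\phi_*-e_t .
\]
Then $e_0=e_{-1}$, so $\phi_{-1}=\phi_0=1$, and
\begin{equation}\label{phi}
\phi_{t+1}=\mu\phi_t+\sqrt\eta\,y_ty_{t+1}e_t .
\end{equation}
Each factor $\mu-\sqrt\eta\,y_ty_{t+1}$ is positive and at most $\exp(-\sqrt\eta\,y_ty_{t+1})$. By (\ref{virial}), a product of $N$ consecutive factors is $O(\exp(-\delta N\sqrt\eta/24))$. Summing the geometric series gives
\[
e_t=O\big(e_0+(1-\mu)/\sqrt\eta\big)=O(\eps).
\]
The recursion for $e_t$ then gives $e_{t+1}-e_t=O(\eps\sqrt\eta)$.

Define $w_t:=(x_t,\tilde y_t)$ with $\tilde y_t:=\phi_ty_t$. This sequence starts at rest at the given $w_0$, and $\|w_t\|^2=\|u_t\|^2+O(\eps)$. By (\ref{ratio}),
\[
x_{t+1}+\beta x_{t-1}=\frac{Ax_t}{D(u_t)}-(1-\beta)x_{t-1}=\big(1+\beta+3\eta(1-\|w_t\|^2)+O(\eps\eta)\big)x_t .
\]
By (\ref{phi}) at times $t$ and $t-1$,
\begin{align*}
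\tilde y_{t+1}+\beta\tilde y_{t-1}&=\mu(2+\eta b_t)\tilde y_t+\sqrt\eta\,y_t\big(e_ty_{t+1}^2-\mu e_{t-1}y_{t-1}^2\big)\\
&=\big(1+\beta+\eta(1-3\|w_t\|^2)+O(\eps\eta)\big)\tilde y_t .
\end{align*}
Here we used $e_ty_{t+1}^2-\mu e_{t-1}y_{t-1}^2=O(\eps\sqrt\eta)$, $\phi_t=1+O(\eps)$ and $2\mu=1+\beta-(1-\mu)^2$.

Thus $w_t$ satisfies (\ref{dyn}) with perturbations $O(\eps_0c_n)$, which are at most $c_n$ in absolute value. Its steps have length at most $(\sqrt{3/2}+O(\eps))\sqrt\eta\le2\sqrt\eta$. If $T_\zeta=t$ were finite, then $||x_t|-1|\le0.05$ and $|y_t|\le0.05/\phi_t\le0.07$. This contradicts $u_t\notin\mathcal N$. \qed

\subsection{Part (ii)}\label{app:nopert}

Now $g_t=\nabla F(w_t)$. Let $v_t:=w_t-w_{t-1}$, so that $v_{t+1}=\beta v_t-\eta g_t$, and set
\[
E_t:=\frac\beta\eta\langle v_t,v_{t+1}\rangle+(1+\beta)F(w_t).
\]
We claim that $E_t\le\frac32$, $\|v_t\|^2\le2\eta$ and $\|w_t\|\le2$ for all $t\ge0$. This holds at $t=0$, since $v_0=0$ and $F(w_0)\le\frac34$. Suppose it holds at $t-1$. Then $v_t=O(\sqrt\eta)$ and $w_t=O(1)$. The trapezoidal rule gives $F(w_t)-F(w_{t-1})=\frac12\langle g_{t-1}+g_t,v_t\rangle+O(\|v_t\|^3)$, so
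\begin{align*}
E_t-E_{t-1}&=-\frac{1-\beta^2}\eta\|v_t\|^2+(1+\beta)\big(F(w_t)-F(w_{t-1})\big)-\langle g_{t-1}+\beta g_t,v_t\rangle\\
&=-\frac{1-\beta^2}\eta\|v_t\|^2+\frac{1-\beta}2\langle g_t-g_{t-1},v_t\rangle+O(\|v_t\|^3)\\
&\le-\big(\eta^{1/4}-O(\sqrt\eta)\big)\|v_t\|^2\le0 .
\end{align*}
Hence $\frac32\ge E_t=\|v_t\|^2/\eta+2F(w_t)+O(\sqrt\eta)$. Since $F\ge0$, we get $\|v_t\|^2\le2\eta$ and $F(w_t)\le1$, and the latter implies $\|w_t\|\le2$. This proves the claim, and with it the momentum bound.

Finally,
\[
w_{t+1}=2w_t-\eta g_t-w_{t-1}-(1-\beta)v_t=S(w_t)-w_{t-1}+O(\eta^{7/4}).
\]
By (\ref{IJ2}), $J$ is a polynomial in $(x,y,p,q)$ with bounded coefficients. An error of $O(\eta^{7/4})$ in $U$ is an error of $O(\eta^{5/4})$ in $(p,q)$. Lemma~\ref{lem:inv} therefore gives
\[
J(w_t,w_{t+1})=J(w_{t-1},w_t)+O(\eta^{5/4}).
\]
By (\ref{init}), $J(w_t,w_{t+1})\le-\frac1{20}$ for all $t\le\eps_0\eta^{-5/4}$. For these $t$, Lemma~\ref{lem:bar} gives $w_t\notin\mathcal N$, so $T_\zeta\ge\eps_0\eta^{-5/4}$. \qed

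\end{document}
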